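# Novelty seeking, silent hubs and the onset of consensus on sparse social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Barabási–Albert network the Ising model is ordered at every temperature. We prove that this fails in the neural network society of Vicente, Susemihl, Jericó and Caticha as soon as agreement is weighted less than disagreement, by any factor $\delta<1$. Consider any network whose links can be oriented with at most $d$ leaving each agent. Whatever its largest degree, the society is disordered when the peer pressure $\alpha$ satisfies $\alpha d<(1-\delta)/(4(1+\delta)^2)$, and heat-bath dynamics then mixes in polynomial time. Conversely, if $\delta>0$ and $\alpha\ge C(1-\delta)/\delta$, then on every network the correlations dominate a site percolation and the mixing time is at least exponential in the largest degree. On Barabási–Albert networks with $M\ge2$ links per newcomer, the critical peer pressure is therefore positive for every $\delta<1$, and of order $1-\delta$ as $\delta\to1$. For fixed $\delta<1$, including $\delta=0$, and large $M$, it is of order $1/M$.

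## I. Introduction

A standard lesson of statistical mechanics on networks is that hubs create order [3]. On the Barabási–Albert (BA) network, the apparent Curie temperature of the Ising model diverges with the system size [4]. Van der Hofstad and Ray proved that its critical coupling is zero [5]. Read as sociology, this says that in a large scale-free society any amount of peer pressure produces a collective opinion.

Vicente, Susemihl, Jericó and Caticha [1], building on [2], studied a society of perceptrons that learn from each other's moral opinions. A cognitive parameter $\delta\in[0,1]$ is the weight of a corroborating opinion relative to a conflicting one. On BA networks of 400 agents they found a transition at a positive peer pressure $\alpha$, fitted by $\alpha\propto1/\delta$. They also observed that the network acts mainly through its mean degree, and they measured how fast the society re-adapts when the issues change. The Ising results suggest that their disordered phase should disappear in a large society.

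We show that it survives for every $\delta<1$. A hub surrounded by undecided neighbours loses more from disagreements than it gains from agreements, so it adopts a nearly neutral opinion. For BA networks with $M\ge2$ links per newcomer, the critical peer pressure satisfies

$$\frac{1-\delta}{16M}\le\alpha_c\le C\,\frac{1-\delta}{\delta}\qquad(0<\delta\le1),$$

where $C$ depends only on the number of moral dimensions. The lower bound needs neither randomness nor a tree-like structure. It holds on every network in which each newcomer brings at most $M$ links. The same two bounds separate polynomial from stretched exponential mixing times of heat-bath dynamics on BA networks.

Finite critical temperatures on scale-free networks have been obtained before by prescribing couplings that decrease with the degree [6]. One was also reported in a replica study of a spin-one glass [7]. Here all couplings are equal, and the hubs weaken by themselves. Spectral criteria for fast mixing, such as that of Hayes [8], require a coupling that vanishes as the largest degree grows. The closest rigorous result we know is the fast mixing theorem of Guo and Zhang for the hard-core model on planar graphs at small activity [9]. That model is purely repulsive, whereas for $\delta>0$ the present one rewards agreement.

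Our main tool is the random walk representation of Brydges, Fröhlich and Spencer [10]. For this model its weights are closely related to the vertex-reinforced jump process, which Sabot and Tarrès connected with spin systems [11]. Weighting links by an orientation is the device behind the eigenvalue bound in [8]. For the dynamics we use the viewpoint of locally stationary distributions [12] and a monotonicity observation of Peres and Winkler [13]. The new ingredients are a bound on one step of the walk that ignores the degree, its stability out of equilibrium, and an induction showing when hubs cannot be silenced.

Section II defines the model. Section III establishes the disordered phase. Section IV proves ordering and treats the BA network. Section V concerns the dynamics, and Sections VI and VII discuss the results and their limits.

## II. Statistical mechanics model

The network $\mathcal G$ has $N\ge2$ agents and no loops. Parallel links are allowed, and the degrees $k_i$ and the sums over $j\sim i$ count them with multiplicity. The largest degree is $\Delta$.

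Agent $i$ carries a unit vector $\mathbb J_i\in\mathbb R^D$, where $D\ge3$ ($D=5$ in [1]). Its opinion on the mean issue $\mathbb Z$, also a unit vector, is $h_i=\mathbb J_i\cdot\mathbb Z$. Its conviction is $r_i=|h_i|$. Put

$$a=\frac{1+\delta}2,\qquad b=\frac{1-\delta}2 .$$

A link costs $V_\delta(h_i,h_j)=-ah_ih_j+br_ir_j$. At peer pressure $\alpha>0$, the Boltzmann law of the opinions is

$$\mu(dh)\propto W(r)\,e^{a\alpha\sum_{(i,j)}h_ih_j}\,dh,\qquad W(r)=e^{-b\alpha\sum_{(i,j)}r_ir_j}\prod_i\rho(r_i).\tag{1}$$

Here $\rho$ is the probability density on $[0,1]$ proportional to $(1-r^2)^{(D-3)/2}$, extended by zero for $r>1$. It is nonincreasing. We write $\langle\cdot\rangle$ for expectation under $\mu$, $E_i$ for conditional expectation given all opinions except $h_i$, and $\bar h=N^{-1}\sum_ih_i$. The symbol $C_D$ denotes constants depending only on $D$.

Call $\mathcal G$ **$d$-sparse**, with $d\ge1$, if its links can be oriented so that at most $d$ leave each agent. A network grown by giving each newcomer at most $d$ links is $d$-sparse, whatever the attachment rule. For such networks we consider the condition

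$$\delta<1,\qquad \eta:=\sqrt{\frac{8a^2\alpha d}{b}}=2(1+\delta)\sqrt{\frac{\alpha d}{1-\delta}}<1 .\tag{2}$$

It implies $\alpha d<1/4$, and hence $\alpha\Delta\le N/4$.

## III. Random walk analysis

**Theorem 1.** *Let $\mathcal G$ be $d$-sparse and assume (2).*

*(a) For all $v\in\mathbb R^N$ and all agents $i,j$,*

$$\langle e^{v\cdot h}\rangle\le\exp\frac{|v|^2}{2(1-\eta)},\qquad 0\le\langle h_ih_j\rangle\le\frac{\eta^{\operatorname{dist}(i,j)}}{1-\eta}.$$

*In particular, $\langle\bar h^2\rangle\le1/((1-\eta)N)$.*

*(b) An agent $i$ with $k$ links to agents of degree at most $1/\alpha$ satisfies*

$$\langle r_i\rangle\le\frac{C_D}{(1-\eta)\,b\alpha k}.$$

### One step of the walk

In this section we allow an external field $u\in\mathbb R^N$, which multiplies (1) by $e^{u\cdot h}$. We write $\langle\cdot\rangle_u$ for the expectation and keep the notation $E_i$. For $L\in[0,\infty)^N$ define

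$$s_j=\sqrt{r_j^2+2L_j},\qquad w_L=\frac{W(s)}{W(r)},\qquad \Lambda_i=b\alpha\sum_{j\sim i}s_j,\qquad \varphi_i=u_i+a\alpha\sum_{j\sim i}h_j .$$

The weight $w_L$ lies in $[0,1]$, is nonincreasing in $L$, and vanishes unless every $s_j\le1$.

Let $e_i$ be the $i$th coordinate vector, and let $r^\tau$ be $r$ with $r_i$ replaced by $\sqrt{r_i^2+2\tau}$. For every bounded function $f$ of the convictions,

$$E_i\big[h_i\,w_Lf(r)\big]=E_i\Big[\varphi_i\int_0^\infty w_{L+\tau e_i}\,f(r^\tau)\,d\tau\Big].\tag{3}$$

To see this, regard $W(r)\int_0^\infty w_{L+\tau e_i}f(r^\tau)\,d\tau$ as a function of $h_i$. It vanishes at $\pm1$ and has derivative $-h_iW(r)w_Lf(r)$. Integration by parts against $e^{h_i\varphi_i}$ gives (3).

The dynamics will require slightly more general weights. For $0\le q<1$ and $1\le B\le\infty$, put

$$\epsilon=\frac1N,\qquad \Pi_L=\prod_j\frac{s_j+\epsilon}{r_j+\epsilon},\qquad \Phi_L=w_L\,\Pi_L^{\,q}\,\mathbf 1\{\Pi_L\le B\}.$$

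The factor $\Pi_L\ge1$ is nondecreasing in $L$ and nonincreasing in $r$. Taking $q=0$ and $B=\infty$ gives $\Phi_L=w_L$.

**Lemma 1.** *For all $u$, $L$ and $i$,*

$$E_i\int_0^\infty\Phi_{L+\tau e_i}\,d\tau\le\frac1{1-q}\,E_i[s_i\Phi_L],\tag{4}$$

$$\Lambda_i\,E_i\int_0^\infty\Phi_{L+\tau e_i}\,d\tau\le\frac2{1-q}\,E_i[s_i\Phi_L].\tag{5}$$

*Proof.* Fix the other opinions. Write $z=r_i$ and $s(z)=\sqrt{z^2+2L_i}$, and put

$$Q(x)=\rho(x)e^{-\Lambda_ix}(x+\epsilon)^q,\qquad g(z)=\cosh(z\varphi_i)\,\mathbf 1\{\Pi_L\le B\}.$$

The function $g$ is nondecreasing. Sum over the sign of $h_i$. Up to a common factor, $E_i[s_i\Phi_L]$ equals $X$ and the left side of (4) is at most $X'$, where

$$X=\int_0^1\frac{g(z)}{(z+\epsilon)^q}\,s(z)Q(s(z))\,dz,\qquad X'=\int_0^1\frac{g(z)}{(z+\epsilon)^q}\int_{s(z)}^\infty xQ(x)\,dx\,dz .$$

Let $Y$ be $X'$ with $xQ(x)$ replaced by $Q(x)$. Substitute $x=s(y)$, so that $dx\le dy$, and exchange the integrals. This gives

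$$Y\le\int_0^1Q(s(y))\,g(y)\int_0^y(z+\epsilon)^{-q}\,dz\,dy\le\frac X{1-q}.$$

The last step uses $z+\epsilon\ge(z/y)(y+\epsilon)$ and $y\le s(y)$. Since $X'\le Y$, inequality (4) follows.

Because $\rho$ is nonincreasing, integration by parts gives

$$\Lambda_i\int_s^\infty xQ(x)\,dx\le sQ(s)+(1+q)\int_s^\infty Q(x)\,dx .$$

Hence $\Lambda_iX'\le X+(1+q)Y\le2X/(1-q)$, which is (5). ∎

Now let $\theta=4a/(b\eta)>1$. Give a step from $i$ to $j$ the weight $\theta_{ij}=\theta$ if it follows the orientation of the link used, and $\theta_{ij}=1/\theta$ otherwise. We have $a\alpha d\theta=\eta/2$ and $a/\theta=b\eta/4$. So for nonnegative numbers $x_j$,

$$a\alpha\sum_{j\sim i}\theta_{ij}x_j\le\frac\eta2\max_jx_j+\frac\eta4\,b\alpha\sum_{j\sim i}x_j .\tag{6}$$

Take $x_j=s_j$ and apply Lemma 1. The result is a one-step bound in which the degree does not appear:

$$E_i\Big[a\alpha\sum_{j\sim i}\theta_{ij}\,s_j\int_0^\infty\Phi_{L+\tau e_i}\,d\tau\Big]\le\frac\eta{1-q}\,E_i[s_i\Phi_L].\tag{7}$$

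### Proof of Theorem 1

A walk $\omega=(i_0,\dots,i_n)$ of length $|\omega|=n$ includes a choice of link at each step. Let $\theta(\omega)$ be the product of its step weights. Reversing the walk inverts $\theta(\omega)$. Fix $L$ and define

$$G(\omega)=(a\alpha)^n\int_{[0,\infty)^{n+1}}\big\langle w_{L+\tau_0e_{i_0}+\dots+\tau_ne_{i_n}}\big\rangle_u\,d\tau .$$

This weight is nonnegative and invariant under reversal. Iterating (3) with $f=1$ gives

$$\langle w_Lh_i\rangle_u=\sum_{n\ge0}\ \sum_{|\omega|=n,\ i_0=i}G(\omega)\,u_{i_n}.\tag{8}$$

Indeed, the weights vanish when the times $\tau$ add up to more than $N/2$. The remainder after $n$ steps is therefore at most $(a\alpha\Delta N/2)^n/n!$, which tends to zero.

Apply (4) at the last agent of the walk and then (7) $n$ times, with $q=0$ and $B=\infty$. We obtain

$$\sum_{|\omega|=n,\ i_0=i}\theta(\omega)G(\omega)\le\eta^n\langle w_Ls_i\rangle_u .$$

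Since $2|v_{i_0}v_{i_n}|\le\theta(\omega)v_{i_0}^2+\theta(\omega)^{-1}v_{i_n}^2$, reversal yields

$$\sum_{|\omega|=n}G(\omega)\,|v_{i_0}v_{i_n}|\le\eta^n\sum_iv_i^2\,\langle w_Ls_i\rangle_u .\tag{9}$$

(a) Take $L=0$ and $u=\lambda v$ with $\lambda\ge0$. By (8) and (9), $\langle v\cdot h\rangle_{\lambda v}\le\lambda|v|^2/(1-\eta)$. Integrating over $\lambda\in[0,1]$ gives the exponential bound, and hence the bound on $\langle\bar h^2\rangle$.

By (9), the symmetric matrix formed by the walks of length $n$ has norm at most $\eta^n$, so its entries are at most $\eta^n$. Put $u=\lambda e_j$ in (8), divide by $\lambda$, and let $\lambda\downarrow0$. This gives the bounds on $\langle h_ih_j\rangle$.

(b) The same limit, with $u=\lambda v$ and general $L$, gives

$$\langle w_L(v\cdot h)^2\rangle\le\frac1{1-\eta}\sum_jv_j^2\,\langle w_Ls_j\rangle .$$

From now on $u=0$. At most $2d$ links join any two agents. Multiply (3) by $\varphi_i$, and then use the last inequality and (5):

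$$\langle h_i\varphi_i\rangle=\int_0^\infty\langle w_{\tau e_i}\varphi_i^2\rangle\,d\tau\le\frac{2d\,a^2\alpha^2}{1-\eta}\cdot\frac2{b\alpha}=\frac{\eta^2}{2(1-\eta)} .$$

Let $f(y)$ be the conditional density of $h_i$. We have $\int_{-1}^1(yf(y))'dy\ge0$ and $\rho'\le0$, and therefore

$$b\alpha\Big\langle r_i\sum_{j\sim i}r_j\Big\rangle\le1+\langle h_i\varphi_i\rangle\le\frac1{1-\eta}.$$

Finally, if $\alpha k_j\le1$, then $E_jr_j\ge e^{-2}\int_0^1r\rho(r)\,dr$. Inserting this for each of the $k$ links proves (b). ∎

## IV. Barabási–Albert network

We begin with a converse that holds on every network. Let

$$p=\min\Big\{\int_{1/4}^{1/2}\rho,\ \int_{1/2}^1\rho\Big\},$$

which depends only on $D$. Consider the condition

$$\delta>0,\qquad\alpha\ge\frac{64}p\cdot\frac{1-\delta}\delta .\tag{10}$$

**Theorem 2.** *Assume (10). On every network, every agent satisfies $\mu(r_i\ge1/2)\ge p$. Moreover,*

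$$\langle h_ih_j\rangle\ge\tfrac14\,\mathbf P(i\leftrightarrow j),$$

*where $\mathbf P$ is independent site percolation with parameter $p\tanh(a\alpha/4)$.*

*Proof.* Put $\beta=b/a$ and $\psi(z)=\log\cosh(a\alpha z)-b\alpha z$. This function is convex and $\psi(0)=0$. Integrating $\tanh x\ge x/\sqrt{1+x^2}$ gives

$$\log\cosh x\ge\sqrt{1+x^2}-1\ge\frac{x^2}{2+x}\qquad(x\ge0).$$

The first bound implies $\psi\ge\sqrt{1-\beta^2}-1\ge-\beta^2$ on $[0,\infty)$. For $x=a\alpha/16$, condition (10) gives $(1-\beta)x=\delta\alpha/16\ge4\beta/p$. The second bound then implies

$$\psi(1/16)\ge\frac x{2+x}\big((1-\beta)x-2\beta\big)\ge\beta\cdot\frac{2\beta}p .$$

Put $\gamma=\frac p2\psi(1/16)$, which is positive, also when $\beta=0$. By convexity, $\psi(z)\ge\psi(1/16)$ for $z\ge1/16$. So every random variable $r\in[0,1]$ with $\Pr(r\ge1/4)\ge p$ satisfies

$$\mathbb E\,\psi(r/4)\ge p\,\psi(1/16)-\beta^2\ge\gamma .\tag{11}$$

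Assign to each agent an interval $I_j\in\{[0,1],\,[0,\frac12),\,[\frac12,1]\}$. Let $\mu^I$ be $\mu$ conditioned on $r_j\in I_j$ for all $j$. We claim that, for every network and every assignment,

$$\mu^I(r_i\ge c)\ge\rho(r\ge c\mid r\in I_i),\qquad c\in\{\tfrac14,\tfrac12\}.\tag{12}$$

For $c=1/4$ the right side is always at least $p$.

We use induction on the number of agents, the case of one agent being trivial. On $I_i$, the density of $r_i$ is proportional to $\rho(y)F(y)$, where

$$F(y)=\Big\langle\exp\Big(y\sum_{j\sim i}(a\alpha h_j-b\alpha r_j)\Big)\Big\rangle' .$$

The prime denotes the conditioned model on $\mathcal G-i$.

Given the convictions, the signs $\sigma_j$ of the opinions form a ferromagnetic Ising model in zero field. Expand each factor as $e^{x\sigma}=\cosh x+\sigma\sinh x$. By Griffiths' first inequality, every term has nonnegative expectation. Keep only the product of the hyperbolic cosines. Jensen's inequality, the induction hypothesis and (11) then give

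$$F(1/4)\ge\exp\sum_{j\sim i}\langle\psi(r_j/4)\rangle'\ge e^{\gamma k_i}\ge F(0).\tag{13}$$

Since $F$ is convex, for every $c\ge1/4$ we have $F\le F(c)$ on $[0,c]$ and $F\ge F(c)$ on $[c,1]$. This proves (12).

Now reveal the events $\{r_j\ge1/2\}$ one at a time. By (12), the set of agents for which they occur dominates site percolation with parameter $p$.

Given $r$, the correlation of two signs is their connection probability in the random-cluster model. That model dominates independent bond percolation with link probabilities $\tanh(a\alpha r_jr_l)$ [14]. Thus $4\langle h_ih_j\rangle$ is at least the connection probability in a percolation that keeps sites with probability $p$ and links with probability $\tanh(a\alpha/4)$. Explore the cluster of $i$, testing each new agent only through the first link by which it is met. This gives the stated site percolation as a lower bound. ∎

We use the Bollobás–Riordan (LCD) version of the BA network [15], with loops discarded. Each newcomer places $M$ links in succession, choosing targets with probability proportional to their current degree. The network is $M$-sparse.

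Call the society **ordered** if there is $c>0$ such that $\langle\bar h^2\rangle\ge c$ with probability tending to one as $N\to\infty$. Let $\alpha_c$ be the infimum of the peer pressures at which it is ordered.

**Theorem 3.** *Consider the BA network with $M\ge2$.*

*(a) If $\alpha M<(1-\delta)/(4(1+\delta)^2)$, then $\langle\bar h^2\rangle=O(1/N)$, uniformly over realizations.*

*(b) Under (10), the society is ordered.*

*(c) There is $C_D$ such that, if $M\ge C_D$ and $\alpha M\ge C_D$, the society is ordered for every $\delta\in[0,1]$.*

*Consequently $\alpha_c\ge(1-\delta)/(16M)$. Also, $\alpha_c\le64(1-\delta)/(p\delta)$ when $\delta>0$, and $\alpha_c\le C_D/M$ when $M\ge C_D$.*

*Proof.* Part (a) is Theorem 1.

(b) Bollobás and Riordan proved that, for $M\ge2$, site percolation with any fixed positive parameter has a component of linear size with probability tending to one [15]. Summing Theorem 2 over $i$ and $j$ shows that $4N^2\langle\bar h^2\rangle$ is at least the expected squared size of the largest component, given the network. This proves (b).

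(c) Fix $\varepsilon>0$ with $6e\rho(0)\varepsilon\le1/e$. Whatever the past, a new link goes to any given earlier agent with probability at least $1/(2N)$. The number of links between disjoint sets $S$ and $T$ therefore dominates a sum of independent Bernoulli variables with total mean $M|S||T|/(2N)$.

Apply Chernoff's inequality and a union bound. Except with probability $3^Ne^{-M\varepsilon^2N/64}$, any two disjoint sets of size at least $\varepsilon N/2$ are joined by at least $M\varepsilon^2N/16$ links. For large $M$ the exceptional probability tends to zero. Fix a network with this property.

The density (1) at $h$ equals the density at the positive configuration $r$ times

$$\exp\Big(-2a\alpha\sum_{(i,j):\,h_ih_j<0}r_ir_j\Big).\tag{14}$$

On positive configurations, the density relative to $\rho^{\otimes N}$ is proportional to the nondecreasing function $e^{\alpha\delta\sum r_ir_j}$. By (14) and Harris' inequality,

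$$\mu\Big(\sum_ir_i\le3\varepsilon N\Big)\le2^N\,\frac{(3\varepsilon N\rho(0))^N}{N!}\le e^{-N}.$$

Suppose instead that $\sum_ir_i>3\varepsilon N$ and $|\bar h|\le\varepsilon$. Then the sets $\{i:h_i\ge\varepsilon/2\}$ and $\{i:h_i\le-\varepsilon/2\}$ each have at least $\varepsilon N/2$ members. By (14), such configurations have total probability at most $2^Ne^{-\alpha M\varepsilon^4N/64}$. For large $\alpha M$ we conclude that $\mu(|\bar h|\le\varepsilon)\le2e^{-N}$. ∎

## V. Dynamics: when does a society forget?

In [1] the vector $\mathbb Z$ is rotated and the return to equilibrium is timed. We allow an arbitrary initial state, which covers every such rotation.

We use heat-bath dynamics: at rate one, each agent resamples $\mathbb J_i$ from its conditional Boltzmann law. The mixing time $t_{\rm mix}$ is the first time at which the law is within total variation distance $1/4$ of equilibrium, from every initial state.

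Since $a\ge b$, the function $-V_\delta$ has increasing differences. The conditional law of $h_i$ therefore increases stochastically with the other opinions. Updating through common quantiles keeps every run between the runs $h^-$ and $h^+$ started from all opinions $-1$ and all opinions $+1$. By symmetry, any two runs satisfy

$$\frac1N\sum_i\mathbb E|h_i(t)-h_i'(t)|\le2m(t),\qquad m(t):=\frac1N\sum_i\mathbb E\,h_i^+(t).\tag{15}$$

In particular, $2m(t)$ bounds the expected Wasserstein distance between the opinion histogram of any run and that of an equilibrium run.

A sequence of networks has **uniformly integrable degrees** if for every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $N$, any $\varepsilon'N$ or fewer agents have total degree at most $\varepsilon N$.

**Theorem 4.**

*(a) If $\mathcal G$ is $d$-sparse and (2) holds, then $t_{\rm mix}\le C_DN^\kappa$, where $\kappa$ depends only on $\eta$.*

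*(b) Fix $\alpha,\delta,d$ satisfying (2). Along any sequence of $d$-sparse networks with uniformly integrable degrees,*

$$\lim_{t\to\infty}\limsup_{N\to\infty}m(t)=0 .$$

*(c) Under (10), every network satisfies $t_{\rm mix}\ge\frac p8e^{\gamma\Delta}$, where $\gamma>0$ depends only on $\alpha$, $\delta$ and $D$.*

For (a) and (b), we first show that a law which is nearly invariant under each single update cannot be magnetized. For a law $\nu$ with a density, let $\zeta_i$ be the total variation distance between $\nu$ and the law obtained from it by updating agent $i$.

**Lemma 2.** *Let $\mathcal G$ be $d$-sparse and assume (2). There is $\kappa_0$, depending only on $\eta$, such that*

$$\sum_i\nu(h_i)\le N^{-10}+N^{\kappa_0}\sum_i\zeta_i .\tag{16}$$

*For integers $\ell,K\ge1$, let $\xi$ be the fraction of agents within distance $\ell$ of an agent of degree above $K$. Then, with $C$ depending only on $\ell$, $K$ and $\theta$,*

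$$\sum_i\nu(h_i)\le N(\xi+\eta^\ell)+C\sum_{i:\,k_i\le K}\zeta_i .\tag{17}$$

*Proof.* For bounded $F$ we have $|\nu(F)-\nu(E_iF)|\le2\zeta_i\sup|F|$. The one-agent relations (3), (4) and (7) therefore hold under $\nu$ up to errors of this form. We always sum over the walks ending at $i$ before paying the error at $i$.

Fix $\ell\ge1$ and $A\ge1$, and set

$$B=(N+1)A,\qquad q=\frac{1-\eta}2,\qquad\eta'=\frac\eta{1-q}<1 .$$

For a walk of length $n$, write

$$\int_\omega F_L=(a\alpha)^n\int_{[0,\infty)^n}F_{\tau_0e_{i_0}+\dots+\tau_{n-1}e_{i_{n-1}}}\,d\tau .$$

For $n\ge1$ and $F_L\ge0$, reversing a walk and summing over its new first step gives

$$\sum_{|\omega|=n}\theta(\omega)^{-1}\int_\omega F_L=\sum_{|\omega|=n-1}c^*_{i_0}\,\theta(\omega)\int_\omega\int_0^\infty F_{L+\tau e_{i_{n-1}}}\,d\tau,\tag{18}$$

where $c_i^*=a\alpha\sum_{j\sim i}\theta_{ji}$. There are at most $dN$ links, so $\sum_ic_i^*\le2a\alpha\theta dN=\eta N$.

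*Step 1: the size of the errors.* Put $\Psi_L=w_L/\Pi_L$. The substitution $x=\sqrt{s_i^2+2\tau}$ gives, for every configuration,

$$\int_0^\infty\Psi_{L+\tau e_i}\,d\tau\le(s_i+\epsilon)\,\Psi_L\int_0^1e^{-\Lambda_iy}\,dy\le(s_i+\epsilon)\,\Psi_L\min\{1,1/\Lambda_i\}.$$

Where $\Psi_L\ne0$, inequality (6) and $\alpha k_i\epsilon\le1$ give $a\alpha\sum_{j\sim i}\theta_{ij}(s_j+\epsilon)\le(5+\Lambda_i)/4$. Hence

$$a\alpha\sum_{j\sim i}\theta_{ij}(s_j+\epsilon)\int_0^\infty\Psi_{L+\tau e_i}\,d\tau\le2(s_i+\epsilon)\Psi_L .\tag{19}$$

Let $c_i\ge0$ have sum at most $N$. Iterating (19) and using $s_j+\epsilon\ge1/N$ gives

$$\sum_{|\omega|=n}c_{i_0}\theta(\omega)\int_\omega\Psi_L\le2^{n+1}N^2 .$$

We also have $\int_0^\infty\Psi_{L+\tau e_i}\,d\tau\le\Psi_L$, because the integrand is nonincreasing and vanishes for $\tau>1/2$. By (18), the same bound holds with the weights $\theta(\omega)^{-1}$. It then holds without weights, since $2\le\theta(\omega)+\theta(\omega)^{-1}$.

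Finally, $\Phi_L\le B^2\Psi_L$. So every summed function used below is $O(2^\ell N^2B^2)$, and each use of a one-agent relation costs $O(\mathcal E)$, where

$$\mathcal E=2^\ell N^2B^2\sum_i\zeta_i .$$

*Step 2: a stopped expansion.* Define

$$H_n=\sum_{|\omega|=n}\int_\omega\nu\big(h_{i_n}w_L\mathbf 1\{\Pi_L\le A\}\big),\qquad R_n=\sum_{|\omega|=n}\int_\omega\nu(s_{i_n}\Phi_L).$$

Then $H_0=\sum_i\nu(h_i)$ and $H_\ell\le R_\ell$. Apply (3) at $i=i_n$ with $f=\mathbf 1\{\Pi_L\le A\}$, and write $L'=L+\tau e_i$. Where $w_{L'}\ne0$,

$$\frac{\Pi_{L'}(r)}{\Pi_L(r^\tau)}=\frac{r_i^\tau+\epsilon}{r_i+\epsilon}\in[1,N+1].$$

It follows that

$$0\le w_{L'}\big(f(r^\tau)-\mathbf 1\{\Pi_{L'}\le A\}\big)\le w_{L'}\mathbf 1\{A<\Pi_{L'}\le B\}\le A^{-q}\Phi_{L'} .$$

Since $h_j\le s_j$, we obtain, for $n<\ell$,

$$H_n\le H_{n+1}+A^{-q}R_{n+1}+O(\mathcal E).\tag{20}$$

*Step 3: contraction.* Using (7) $n$ times gives

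$$\sum_{|\omega|=n}c_{i_0}\theta(\omega)\int_\omega\nu(s_{i_n}\Phi_L)\le(\eta')^n\sum_ic_i+O(n\mathcal E).\tag{21}$$

With $c_i=1$, this bounds the version of $R_n$ weighted by $\theta(\omega)$. For the version weighted by $\theta(\omega)^{-1}$, drop the factor $s_{i_n}\le1$. Then apply (18), (4), and (21) with $c=c^*$. The main term is at most $(1-q)^{-1}(\eta')^{n-1}\eta N=(\eta')^nN$. Averaging the two versions gives

$$R_n\le(\eta')^nN+O(n\mathcal E).$$

Together with (20), this yields

$$\sum_i\nu(h_i)\le N(\eta')^\ell+\frac{NA^{-q}}{1-\eta'}+O(\ell^2\mathcal E).$$

Choose $\ell=O(\log N)$ and $A=N^{O(1)}$, with constants depending only on $\eta$, so that the first two terms add up to at most $N^{-10}$. This proves (16).

For (17), take $q=0$ and $A=B=\infty$, so that the term $A^{-q}R_{n+1}$ is absent from (20). Bound $\nu(h_i)$ by $1$ for the $\xi N$ exceptional agents, and expand only from the others. Their walks stay in $U=\{i:k_i\le K\}$.

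The remainder is at most the part of $R_\ell$ coming from walks inside $U$. This family of walks is closed under reversal, and (7) remains true when steps leaving $U$ are dropped. So Step 3 applies. At most $K^n$ such walks end at a given agent, so all summed functions are bounded in terms of $\ell$, $K$ and $\theta$. Errors occur only at agents in $U$. ∎

*Proof of Theorem 4.* Start the dynamics from $\nu_0\propto e^{\lambda\sum h_i}\mu$, with $\lambda>0$. Each $E_i$ preserves nondecreasing functions. As in [13], the density of $\nu_t$ relative to $\mu$ therefore stays nondecreasing.

Fix all opinions but $h_i$. Let $\mathcal F$ and $\mathcal F'$ be the conditional distribution functions of $h_i$ under $\mu$ and $\nu_t$. The likelihood ratio is nondecreasing. So $\mathcal F\ge\mathcal F'$, and the total variation distance between the two conditional laws is $z=\max(\mathcal F-\mathcal F')$.

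The conditional density under $\mu$ is proportional to $\rho(|y|)$ times the exponential of an $\alpha k_i$-Lipschitz function. Compare its value at $y$ with its values on the adjacent interval of length $1/(2+2\alpha k_i)$ in the direction of the origin. This shows that the density is at most $\Gamma_i=C_D(1+\alpha k_i)$.

To the left of its maximum, $\mathcal F-\mathcal F'$ can thus fall with slope at most $\Gamma_i$. So the conditional means differ by $\int(\mathcal F-\mathcal F')\ge z^2/(2\Gamma_i)$. Averaging and using Jensen's inequality gives

$$-\frac d{dt}\nu_t(h_i)=\nu_t(h_i-E_ih_i)\ge\frac{\zeta_i(t)^2}{2\Gamma_i}.$$

Hence $\nu_t(h_i)$ is nonincreasing, and $\int_0^\infty\zeta_i(t)^2dt\le4\Gamma_i$.

Average (16) and (17) over the time interval $[0,t]$ and use the Cauchy–Schwarz inequality. Then let $\lambda\to\infty$. The updates depend continuously on the configuration, so $\nu_t$ converges weakly to the law of $h^+(t)$. We obtain

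$$Nm(t)\le N^{-10}+\frac{C_DN^{\kappa_0+3/2}}{\sqrt t},\qquad m(t)\le\xi+\eta^\ell+\frac{C'}{\sqrt t},\tag{22}$$

where $C'$ depends only on $\ell$, $K$, $\theta$ and $D$.

(a) By (15) and (22), at time $C_DN^{2\kappa_0+23}$ any two runs satisfy $\mathbb E\|h-h'\|_1\le4N^{-10}$. Continue for a further time $\log(8N)$, now coupling each update maximally. When the two new opinions coincide, give the two vectors $\mathbb J_i$ the same value.

An update fails to couple with probability at most $2\alpha\Delta\|h-h'\|_1\le N\|h-h'\|_1$. Until the first failure, $\|h-h'\|_1$ cannot increase. So some failure occurs with probability at most $4N^{-8}\log(8N)<1/8$. Some agent is never updated with probability at most $1/8$. The two runs therefore coincide with probability at least $3/4$.

(b) At most $2dN/K$ agents have degree above $K$. Applying uniform integrability $\ell$ times shows that $\limsup_N\xi\to0$ as $K\to\infty$. In the second bound of (22), send $N$, $t$, $K$ and $\ell$ to infinity in that order.

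(c) Let $k_i=\Delta$, and put

$$Z_\pm=\frac12\int_0^1\rho(y)\exp\Big(y\sum_{j\sim i}(\pm a\alpha h_j-b\alpha r_j)\Big)dy .$$

The smaller of these is at most $1/2$. Use the notation of (13), with no conditioning. In equilibrium, agent $i$ changes sign at rate

$$\frac{\big\langle2Z_+Z_-/(Z_++Z_-)\big\rangle'}{\langle Z_++Z_-\rangle'}\le\frac1{\int_0^1\rho F}\le\frac{e^{-\gamma\Delta}}p .$$

Start from $\mu$ conditioned on $h_i>0$. The probability that $h_i(t)<0$ is at most $2te^{-\gamma\Delta}/p$. At the mixing time it must be at least $1/4$. ∎

We now apply Theorem 4 to the BA network. Its degree distribution converges in probability to a law with mean $2M$, which is also its limiting mean degree [16]. Its degrees are therefore uniformly integrable in probability. Its largest degree is $N^{1/2+o(1)}$ [17]. With probability tending to one, we have the following dichotomy.

- In the region of Theorem 3(a), mixing takes polynomial time, and the histogram relaxes to any fixed accuracy in a time independent of $N$.
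- In the region of Theorem 3(b), mixing takes time at least $\exp(N^{1/2-o(1)})$.

## VI. Discussion: the role of hubs

The thresholds have a simple informal reading. For each undecided neighbour, a hub with conviction $y$ pays a cost of order $(1-\delta)\alpha y$. It gains an amount of order $\alpha^2y^2$ by polarizing that neighbour. Both terms are proportional to the degree, so their balance occurs at $\alpha$ of order $1-\delta$, however large the hub is. Theorems 1 and 2 show that this balance persists in the presence of short cycles and of hubs attached to other hubs.

In the walk representation, the cost appears as reinforcement. Apart from the regularization and the orientation weights, (19) says that a certain process has total probability at most one. In that process, a walker at $i$ raises $s_i$ at unit speed and jumps to $j$ at rate $b\alpha s_j$. This is the vertex-reinforced jump process.

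Condition (2) has the right dependence on both $d$ and $\delta$. A star with $d$ parallel links to each leaf is $d$-sparse, and it is equivalent to a simple star at peer pressure $\alpha d$. By Theorem 2 it is ordered once $\alpha d\ge64(1-\delta)/(p\delta)$. This matches (2) up to a factor $C_D$ when $\delta\ge1/2$. For $\delta<1/2$ and large $d$, Theorem 3(c) does the same.

Two observations of [1] can now be assessed. At fixed $\delta<1$, the critical peer pressure of BA networks with large $M$ is inversely proportional to the mean degree, up to constants. This supports the use of the product of $\alpha$ and the mean degree as the control parameter. On the other hand, the fit $\alpha\propto1/\delta$ cannot be the limiting transition line. The true threshold vanishes linearly at $\delta=1$, and for large $M$ it stays bounded at $\delta=0$.

## VII. Conclusions and perspectives

On networks with a bounded number of links per newcomer, any extra weight given to disagreement produces a disordered phase whose extent does not shrink as the hubs grow. In that phase, heat-bath dynamics forgets every initial state in polynomial time.

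The results also give a prediction that could be tested on surveys with network information. Under (2), conviction decays at least inversely with the number of an agent's low-degree contacts. Under (10), every agent holds a strong opinion with probability at least $p$, whatever its degree.

Several questions remain open. We have not located the transition exactly, proved that it is unique, or determined its order. Our dynamical results concern heat-bath updates, whereas [1] uses small Metropolis steps. They do not address the minimum of the re-adaptation time observed there inside the ordered phase. Finally, scale-free networks with an increasingly dense core of hubs are not $d$-sparse for any fixed $d$, and it remains to decide when their peripheral agents can silence that core.
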